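# Learning with Misspecified Models: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bohren and Hauser (2017) characterize long-run beliefs when finitely many misspecified types learn from one another. We show that their theorem is false as printed, and give a short proof of a corrected version. We assume that the expected changes in log likelihood ratios at certainty are defined and nonzero, and that evidence for each state keeps arriving. If only one type learns from the history, nothing else changes. With two or more such types, we add an acyclicity condition for almost sure convergence. With three or more, we strengthen the condition for disagreement. Each added hypothesis is matched by a counterexample to the printed statement. The proof consists of one martingale tail bound, one explicit history and a compactness argument.

KEYWORDS: Social learning, model misspecification, martingales

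## 1 Introduction

People who learn from one another rarely share a model of what they see. One diner takes a long queue for many independent recommendations, while another suspects that it is mostly imitation. Whether they eventually agree, and whether either is right, depends on how their errors interact.

Bohren and Hauser (2017), henceforth BH, propose a finite test. For each profile of degenerate beliefs, compute the expected change in each type's log likelihood ratio, and keep the profiles toward which every type drifts. Their Theorem 1 uses the resulting set $\Lambda$ to determine when learning can be correct or incorrect, when types can disagree forever, and when beliefs converge.

In this paper, we give a short proof of this characterization. We cannot prove it word for word, because it is false under the printed assumptions. Our Theorem 1 retains all four of its parts, with the following repairs.

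- The drifts that define $\Lambda$ must be well defined and nonzero.
- Evidence for each state must arrive with probability bounded away from zero. This is automatic if some agents act on their private signals alone.
- For almost sure convergence, a finite graph built from the signs of the drifts must have no cycle. This is automatic if only one type learns from the history.
- For disagreement, half of BH's ranking condition must also hold at certain intermediate profiles. This is automatic if at most two types learn from the history.

Section 4 gives a counterexample to the printed theorem for each repair.

The proof has three steps. First, log beliefs equal accumulated drift plus a martingale, and one tail bound on this martingale describes behavior near every degenerate profile, stable or not. Second, a run of evidence for one state, followed by a run for the other, separates ranked types. Third, we consider the beliefs near which the probability of convergence is not bounded away from zero. If any exist, they generate a cycle in the graph. These steps replace BH's comparison systems, i.i.d. coupling and determinant calculation, and they treat any number of types at once. We use none of BH's lemmas.

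The closest work is the published version of BH, Bohren and Hauser (2021), which revises the theorem. As we recall it, that version excludes zero drifts, assumes that autarkic agents exist, introduces "mixed" outcomes in which only some types' beliefs converge, and uses a stronger accessibility condition and an acyclic graph when there are many types. The ideas behind the repairs should therefore be credited to them. We have not compared our hypotheses with theirs line by line, and our counterexamples concern only the 2017 statement.

The drift criterion goes back to Smith and Sørensen (2000). Frick, Iijima, and Ishii (2023) give short proofs of local stability and instability by turning powers of likelihood ratios into local supermartingales. Our local step is an elementary alternative to theirs, and the main simplification lies in the global steps for several types. In population dynamics, Benaïm and Schreiber (2019) obtain almost sure convergence from boundary growth rates, assuming that the attracting sets are uniformly accessible. Here the corresponding uniformity has to be proved. Our argument for it adapts the Butler–McGehee idea that a limit set containing an unstable point also contains a way out of it; see Butler, Freedman, and Waltman (1986) and the invasion graphs of Hofbauer and Schreiber (2022).

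Section 2 recalls the model. Section 3 states the theorem and derives it from five lemmas. Section 4 presents the counterexamples, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2 The Framework

The state is $\omega\in\{L,R\}$. Agents act in sequence, each choosing $L$ or $R$.

**Information.** An agent sees her predecessors' actions, the past realizations of a binary public signal $\sigma\in\{\sigma_L,\sigma_R\}$, and a private signal. Signals are independent and identically distributed over time given the state, and the two kinds are independent of each other. An uninformative public signal is treated as a coin toss that everyone ignores.

**Types.** Each agent independently draws a type from a finite set. A type specifies a threshold $u\in(0,1)$, a perceived distribution of types, and perceived distributions of the signals. The last may depend continuously, in the sup norm, on the probability $p\in[0,1]$ that she assigns to $L$ given the history. She chooses $L$ when her posterior is at least $u$. Decision rules are commonly known.

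A type either orders signals as the true likelihood ratio does or regards them as noise. No realization is thought impossible or conclusive, which we take to mean that the true and perceived distributions of each signal are mutually absolutely continuous.

*Noise* types ignore all information. *Autarkic* types use only their private signals and take each action with positive probability. The *sociable* types $\theta_1,\dots,\theta_k$ also learn from the history. We maintain BH's three assumptions.

**Assumption 1.** Autarkic types have positive mass, or the public signal is informative.

**Assumption 2.** Each sociable type perceives an informative source at every $p$. Either she gives positive weight to autarkic types, whose signals she regards as informative, or she regards the public signal as informative.

**Assumption 3.** If autarkic types have positive mass or private beliefs are unbounded, then each sociable type gives positive weight to autarkic types or perceives private beliefs as unbounded.

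## 3 Learning Dynamics

Throughout, the true state is $R$, and $\|\cdot\|$ is the maximum norm.

### 3.1 The Likelihood Ratio

Let $X_t\in\mathbb R^k$ list the sociable types' public log likelihood ratios of $L$ against $R$. BH start at $X_0=0$; we allow any initial value.

An *observation* is a pair $o=(a,\sigma)$ of an action and a public signal. At belief $x$, it has true probability $\psi(o|x)$, and $\theta_i$ gives it probability $\hat\psi_i(o|\omega,x)$ in state $\omega$. Thus $X_{t+1}=X_t+g(o_t,X_t)$, with update and drift

$$
g_i(o,x)=\log\frac{\hat\psi_i(o|L,x)}{\hat\psi_i(o|R,x)},\qquad
\gamma_i(x)=\sum_o\psi(o|x)\,g_i(o,x). \tag{1}
$$

Write $U=(L,\sigma_L)$ and $D=(R,\sigma_R)$ for the observations that push beliefs up and down. Under *individual learning*, where actions are uninformative and known to be so, we drop actions from the observations.

Limits are taken in the compact cube $[-\infty,\infty]^k$. Its *corners* are the points of $\{-\infty,\infty\}^k$. Convergence to $c^-=(-\infty,\dots,-\infty)$ is *correct learning*, and convergence to $c^+=(\infty,\dots,\infty)$ is *incorrect learning*. These are the *agreement* corners. Convergence to any other corner is *disagreement*.

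For a corner $c$, let $s_i\in\{-1,1\}$ be the sign of $c_i$, and define the neighborhood

$$Q_c(M)=\{x\in\mathbb R^k: s_ix_i>M\text{ for all }i\}.$$

Type $\theta_i$ is *attracted* to $c$ if $s_i\gamma_i(c)>0$, and *repelled* from $c$ if $s_i\gamma_i(c)<0$. The set $\Lambda$ consists of the corners to which all sociable types are attracted.

This definition presupposes that (1) makes sense at the corners. We therefore assume throughout that **$\gamma$ is defined**, meaning that the perceived probabilities in (1) are positive at every corner. This holds under individual learning, and whenever every sociable type gives positive weight to autarkic types.

### 3.2 Main Result

We use two conditions on the environment.

**Condition N (No ties).** $\gamma_i(c)\ne0$ for every $i$ and every corner $c$.

**Condition T (Two-sided evidence).** $\inf_x\psi(U|x)>0$ and $\inf_x\psi(D|x)>0$.

Condition T holds if autarkic types have positive mass, and under individual learning.

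Disagreement requires the types who are to learn $R$ to read evidence more favorably to $R$ than the others do. Fix a disagreement corner $c$, and let $I=\{i:c_i=-\infty\}$ and $J=\{j:c_j=\infty\}$.

**Definition 1.** The corner $c$ is *ranked* at $e\in\{c^-,c^+\}$ if, for all $i\in I$ and $j\in J$,

$$g_i(U,e)\le g_j(U,e)\quad\text{and}\quad g_i(D,e)\le g_j(D,e),$$

with at least one inequality strict. It is *persistently ranked* if it is ranked at some such $e$ and, in addition:

- when $e=c^-$, we have $g_i(U,d)\le g_j(U,d)$ for all $i\in I$, $j\in J$ and all corners $d$ equal to $-\infty$ on $I\cup\{j\}$;
- when $e=c^+$, we have $g_i(D,d)\le g_j(D,d)$ for all $i\in I$, $j\in J$ and all corners $d$ equal to $\infty$ on $J\cup\{i\}$.

The two displayed inequalities are BH's pairwise informativeness order. By transitivity, every corner that is total informativeness ranked in their sense is ranked in ours. Persistence adds nothing if $c$ and $e$ differ in one coordinate, which is always the case when $k=2$. It also adds nothing if each type's update depends only on her own belief.

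**Definition 2.** Draw an *arrow* $c\to d$ between two corners if the sociable types whose beliefs differ between them form a nonempty proper subset, hold the same belief at $c$, and are all repelled from $c$. The environment is *acyclic* if the arrows form no directed cycle.

When $k=1$ there are no arrows. When $k=2$ and $\Lambda\neq\emptyset$, a cycle exists only if two adjacent corners point to each other. For any $k$, the environment is acyclic if all drifts at corners are negative, which is the case used in BH's robustness results.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $\gamma$ is defined, and Conditions N and T hold. From any initial belief in $\mathbb R^k$:*

1. *Correct learning has positive probability if and only if $c^-\in\Lambda$.*
2. *Incorrect learning has positive probability if and only if $c^+\in\Lambda$.*
3. *Beliefs converge with positive probability to each persistently ranked corner in $\Lambda$. Disagreement has probability zero if $\Lambda$ contains no disagreement corner.*
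4. *If $\Lambda$ is empty, then almost surely $X_t$ does not converge. If $\Lambda$ contains an agreement corner or a persistently ranked corner, and the environment is acyclic, then almost surely $X_t$ converges to a point of $\Lambda$.*

BH's Theorem 1 is this statement without Conditions N and T, without acyclicity, and with their rank in place of persistent rank.

Not every clause needs every hypothesis. The claims that an outcome has probability zero do not use Condition T. The claims that an outcome has positive probability do not use Condition N, and use Condition T only to know that $U$ and $D$ are possible at every finite belief.

### 3.3 Proof of Theorem 1

The first lemma extracts all that we need from the model.

**Lemma 1.** *There are constants $0<\varepsilon\le B$ such that, for all $i$, $o$ and $x$:*

- *(a) $|g_i(o,x)|\le B$;*
- *(b) $g_i(U,x)\ge\varepsilon$, $\;g_i(D,x)\le-\varepsilon$, and $\psi(U|x)+\psi(D|x)\ge\varepsilon$;*
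- *(c) $g$ and $\gamma$ are continuous at the corners.*

Under Condition T, we shrink $\varepsilon$ so that $U$ and $D$ each have probability at least $\varepsilon$.

By (a), each coordinate of

$$N_t=X_t-X_0-\sum_{s<t}\gamma(X_s)$$

is a martingale with increments bounded by $2B$. Azuma's (1967) inequality states that such a martingale, started at zero, has absolute value at least $r$ at time $t$ with probability at most $2\exp(-r^2/8B^2t)$. Take $r=C+\delta t$ with $C,\delta>0$, so that $r^2/t\ge2C\delta+\delta^2t$. Summing over times and coordinates gives

$$
P\big(\|N_t\|>C+\delta t\text{ for some }t\big)\le 2k\,e^{-C\delta/4B^2}\sum_{t\ge1}e^{-\delta^2t/8B^2}. \tag{2}
$$

For fixed $\delta$, the right side tends to zero as $C\to\infty$, uniformly in $X_0$. Noise is thus negligible next to a nonzero drift, and the next two lemmas follow.

**Lemma 2.** *Almost surely, if $X_t$ converges, its limit is a corner from which no type is repelled.*

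**Lemma 3.** *Let $c$ be a corner with $\gamma_i(c)\neq0$ for all $i$. There are $M,C>0$ such that:*

- *(a) If $c\in\Lambda$, then from any $x\in Q_c(M+C)$, beliefs converge to $c$ with probability at least $1/2$.*
- *(b) If $c\notin\Lambda$, then from any $x\in Q_c(M)$, with probability at least $1/2$, beliefs leave $Q_c(M)$, and the first point $y$ outside it satisfies $s_iy_i\ge s_ix_i-C$ for every attracted type.*

Next we steer beliefs to a corner. The argument is deterministic: a long run toward consensus opens a gap between ranked types, and the return trip cannot close it.

**Lemma 4.** *Let $c$ be an agreement corner or a persistently ranked corner, and let $M,r>0$. There is a $T$ such that, from every $x$ with $\|x\|\le r$, some sequence of at most $T$ observations from $\{U,D\}$ leads into $Q_c(M)$.*

The last lemma upgrades positive probability to probability one. If convergence is very unlikely near some corner, then it is also very unlikely near a corner to which that one points.

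**Lemma 5.** *Assume Conditions N and T. If the environment is acyclic and $\Lambda$ contains an agreement corner or a persistently ranked corner, then almost surely $X_t$ converges to a point of $\Lambda$.*

**Proof of Theorem 1.** By Lemma 2 and Condition N, any limit almost surely lies in $\Lambda$. This proves the "only if" statements, the second claim of part 3 and the first claim of part 4.

Let $c\in\Lambda$ be an agreement corner or persistently ranked. By Lemma 4 and Condition T, beliefs reach the neighborhood in Lemma 3(a) with positive probability. They then converge to $c$ with probability at least $1/2$. This completes parts 1–3. The remaining claim is Lemma 5. $\square$

Apart from the clauses on ranked corners, the proof uses only three facts: updates that occur are bounded; $\gamma$ is continuous at the corners; and at each belief, one observation of probability at least $\varepsilon$ raises all coordinates by at least $\varepsilon$ while another lowers them likewise. These two observations may depend on the belief. The other clauses therefore extend, under Condition N, to any environment with these properties, even one in which (1) contains terms $0/0$.

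## 4 Examples

Each example satisfies Assumptions 1–3, starts at $X_0=0$, and contradicts BH's printed theorem. Unless we say otherwise, the private signal is binary, matches the state with probability $2/3$ and is correctly perceived; the public signal is uninformative; sociable types have $u=1/2$; and autarkic agents follow their signals.

We use one elementary fact. If the true frequency of action $L$ exceeds both of the frequencies that a type expects in the two states, her drift is positive. If it is below both, her drift is negative. Indeed, her drift increases with the true frequency, and at the two expected frequencies it equals plus or minus a relative entropy.

### 4.1 Ties

**Set-up.** One type learns individually from a public signal with $P(\sigma_L|R)=1/3$. She updates by $2+b(x)$ after $\sigma_L$ and by $-1+b(x)$ after $\sigma_R$, where $b(x)=\frac12(1+|x|)^{-1/4}$. Both corner drifts are zero, so $\Lambda=\emptyset$.

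**Asymptotic Learning.** We have $X_t=S_t+\sum_{s<t}b(X_s)$, where $S_t$ is a centered random walk with bounded steps. Since $|X_s|\le3s$, the sum is at least $\frac t2(1+3t)^{-1/4}$, whereas $S_t=o(t^{3/4})$ almost surely. Hence $X_t\to\infty$ almost surely. Replacing $b$ by $-b$ gives $X_t\to-\infty$. Parts 1, 2 and 4 thus fail without Condition N. Slowly vanishing drifts of this kind are familiar from Lamperti (1960).

### 4.2 One-Sided Evidence

**Set-up.** The population is a single sociable type with $u=1/4$. She believes that everyone else is autarkic, and she ignores the public signal, which is informative. Both corners lie in $\Lambda$.

**Asymptotic Learning.** At every $x\ge0$ she chooses $L$ whatever her signal, so $X_t=t\log2$. Part 1 thus fails without Condition T.

### 4.3 A Cycle

**Set-up.** Type $\theta_1$ believes that everyone is autarkic. Type $\theta_2$ believes that half the agents are autarkic and half are of her own type. The true shares are $0.55$ for $\theta_1$, $0.05$ for $\theta_2$, $0.15$ for autarkic agents, and $0.25$ for a noise type who always chooses $R$.

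Type $\theta_1$ has drift $(2f-1)\log 2$, where $f$ is the true frequency of $L$. The remaining data are as follows.

| Corner | $f$ | Frequencies $\theta_2$ expects | Sign of $\gamma_1$ | Sign of $\gamma_2$ |
|---|---|---|---|---|
| $(-\infty,-\infty)$ | 0.05 | 1/6, 1/3 | − | − |
| $(-\infty,\infty)$ | 0.10 | 2/3, 5/6 | − | − |
| $(\infty,-\infty)$ | 0.60 | 1/6, 1/3 | + | + |
| $(\infty,\infty)$ | 0.65 | 2/3, 5/6 | + | − |

**Asymptotic Learning.** Conditions N and T hold, and $\Lambda=\{c^-\}$. While $x_1>\log2$, this coordinate moves by $\pm\log2$ and rises with probability at least $0.6$. It therefore tends to $\infty$ with positive probability. On that event, Lemma 2 shows that $X_t$ almost surely does not converge. Part 4 thus fails without acyclicity.

### 4.4 A Ranking That Does Not Persist

With three types, the first to change her mind can alter the way in which the second reads actions.

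**Proposition 1.** *There is an environment with $k=3$, satisfying Assumptions 1–3 and Conditions N and T, in which $\Lambda$ contains a corner that is total informativeness ranked in BH's sense, yet disagreement has probability zero from $X_0=0$.*

The construction is in Appendix A.3.

### 4.5 Undefined Drifts

One might try to define $\gamma$ in general by discarding observations of probability zero. The printed theorem then fails.

**Set-up.** One sociable type makes up the population, and she knows this. She correctly perceives a public signal that matches the state with probability $2/3$. The private signal is $z\in\mathbb R$. In states $L$ and $R$, its true densities are proportional to $(1+z^2)^{-1}e^{\pm(\arctan z)/2}$, and its perceived densities to $e^{-|z|\pm z/2}$. She chooses $L$ when $x+z\ge0$. Only the public signal contributes at the corners, so $\Lambda=\{c^-\}$.

**Asymptotic Learning.** Integrating the perceived densities shows that action $L$ leaves the log likelihood ratio at least $0$, and action $R$ leaves it at least $\min(x,0)-\log3$. The first fact is the overturning principle of Smith and Sørensen (2000). Adding the public signal gives $X_t\ge-t\log6$.

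The conditional probability of $L$ in period $t$ is therefore at least a constant times $1/(1+t)$. So $L$ occurs infinitely often, and $X_t\ge-\log2$ infinitely often. Correct learning has probability zero.

## 5 Conclusion

When drifts at certainty are defined and nonzero and evidence is two-sided, their signs determine whether correct and incorrect learning can occur. Disagreement and almost sure convergence also depend on how beliefs travel between corners. Persistent rank and acyclicity are finite conditions that control this travel. They are sufficient and cannot simply be deleted, although we do not claim that they are necessary in every environment.

## A Appendix

### A.1 Proof of Lemma 1

Each type $\theta_j$ chooses $L$ on an upper set $S_j$ of private signals, ordered by the true likelihood ratio. For a non-sociable type, this set is fixed.

For a sociable type, Markov's inequality bounds her perceived probability of $S_j$ in state $R$ by $e^{x_j}(1-u_j)/u_j$. This tends to zero as $x_j\to-\infty$. By continuity in $p$ and mutual absolute continuity, the true probability of $S_j$ and every type's perceived probability of $S_j$ tend to zero as $x$ approaches a corner with $c_j=-\infty$. Symmetrically, they tend to one if $c_j=\infty$. Hence $\psi$ and all $\hat\psi_i$ are continuous at the corners.

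At $c^-$, no sociable type chooses $L$. Since $\gamma$ is defined, $\theta_i$ must give positive weight to a non-sociable type who sometimes chooses $L$. That type's contribution to the perceived probability of $L$ is a positive continuous function of $p_i\in[0,1]$, and so is bounded away from zero. The same holds for action $R$, using $c^+$, and for both public signals. Thus $\hat\psi_i$ is bounded away from zero, which gives (a) and (c).

Perceived likelihood ratios are monotone, so $\theta_i$ regards every upper set as weakly more likely in state $L$ than in state $R$. The same is therefore true of action $L$ and of $\sigma_L$. By Assumption 2, the comparison is strict for $\sigma_L$ or for an autarkic type's contribution. The margin is continuous in $p_i$, and hence bounded away from zero. This gives $g_i(U,x)\ge\varepsilon$ and, by taking complements, $g_i(D,x)\le-\varepsilon$. Finally, $\psi(U|x)+\psi(D|x)$ is at least the smaller of the two public signal probabilities.

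Under individual learning, only the statements about public signals are needed. $\square$

### A.2 Proofs of Lemmas 2–5

**Proof of Lemma 2.** By Lemma 1(b), each period has conditional probability at least $\varepsilon$ of moving every coordinate by at least $\varepsilon$. Almost surely this happens infinitely often, so no coordinate has a finite limit.

By (2), $N_t/t\to0$ almost surely. If $X_t$ converges to a corner $c$, then Lemma 1(c) gives $X_t/t\to\gamma(c)$. Since $s_iX_{i,t}$ is eventually positive, $s_i\gamma_i(c)\ge0$. $\square$

**Proof of Lemma 3.** Let $3\delta=\min_i|\gamma_i(c)|$. Choose $M$ so that $\|\gamma(x)-\gamma(c)\|\le\delta$ on $Q_c(M)$, and choose $C$ so that the bound in (2) is at most $1/2$. Let $\tau$ be the first exit time from $Q_c(M)$. With probability at least $1/2$, for all finite $t\le\tau$,

$$
\begin{aligned}
s_iX_{i,t}&\ge s_ix_i-C+\delta t&&\text{for attracted types},\\
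s_iX_{i,t}&\le s_ix_i+C-\delta t&&\text{for repelled types}.
\end{aligned}
$$

In case (a), the first inequality rules out a finite $\tau$, and then gives $X_t\to c$. In case (b), the second forces $\tau<\infty$, and the first gives the bound on $y=X_\tau$. $\square$

**Proof of Lemma 4.** For an agreement corner, repeat $U$ or $D$. Otherwise, reversing signs if necessary, suppose that $c$ is persistently ranked at $c^-$.

Apply $D$ exactly $n$ times, with $n$ large enough that all coordinates fall below $-M$. Then apply $U$ until either all $J$-coordinates exceed $M$ or some $I$-coordinate is at least $-M$. This takes at most $(1+B/\varepsilon)n+O(1)$ steps in all. Here and below, $O(1)$ is independent of $n$ and of $x$ with $\|x\|\le r$.

Suppose that the path ends outside $Q_c(M)$. Then some $i\in I$ ends with $x_i\ge-M$, and some $j\in J$ had $x_j\le M$ before the last step. The final gap $x_j-x_i$ is therefore at most $2M+B$. We show that this is impossible for large $n$.

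Each step changes the gap by $g_j-g_i$. Fix $\eta>0$, and choose $M'>M$ so that all such differences are within $\eta$ of their corner values on every $Q_d(M')$. Within each run, every coordinate moves monotonically by at least $\varepsilon$ per step, and so spends $O(1)$ steps in $[-M',M']$. Apart from $O(1)$ exceptions, then:

- each $D$-step starts in $Q_{c^-}(M')$;
- each $U$-step starts in some $Q_d(M')$, where $d=-\infty$ on $I\cup\{j\}$ because those coordinates are still at most $M$.

By persistent rank, each of these steps changes the gap by at least $-\eta$. The exceptions change it by $O(1)$ in total.

The first run ends with all coordinates at most $r-n\varepsilon$, and no step exceeds $B$. Hence each run has at least $\varepsilon n/B-O(1)$ steps that start in $Q_{c^-}(M')$. By the strict inequality in Definition 1, in one of the runs each such step adds at least $\kappa-\eta$ to the gap, where $\kappa>0$ is a constant that works for all pairs $(i,j)$. The final gap is thus at least

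$$\big[\kappa\varepsilon/B-\eta(1+B/\varepsilon)\big]\,n-O(1).$$

Choose $\eta$ so that the bracket is positive. For large $n$, uniformly in $\|x\|\le r$, this exceeds $2M+B$. $\square$

**Proof of Lemma 5.** Let $E$ be the event that beliefs converge to a point of $\Lambda$, and let $h(x)$ be its probability from $x$. Lévy's zero–one law states that the probability of an event, conditional on the first $t$ observations, converges almost surely to its indicator, provided that the event is determined by the whole sequence (Williams 1991, Chapter 14). Thus $h(X_t)\to\mathbf 1_E$, and it suffices to show that $\inf h>0$.

Define the closed set

$$Z=\{y\in[-\infty,\infty]^k:\ h(x^n)\to0\text{ for some sequence }x^n\in\mathbb R^k\text{ with }x^n\to y\}.$$

By compactness, it suffices to show that $Z$ is empty. By Lemma 3(a), $Z$ contains no point of $\Lambda$. By Lemmas 3(a) and 4, $h\ge\varepsilon^T/2$ on each bounded set, for a suitable $T$. Hence $Z$ contains no point of $\mathbb R^k$.

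*Step 1. If $y\in Z$, then $y^+,y^-\in Z$, where $y^\pm$ is the corner obtained by replacing all finite coordinates of $y$ by $\pm\infty$.*

Take $x^n\to y$ with $h(x^n)\to0$, and apply $U$ to each $x^n$ a fixed number $m$ of times. The resulting points have $h\le\varepsilon^{-m}h(x^n)\to0$. Any limit point of them lies in $Z$, keeps the infinite coordinates of $y$, and exceeds its finite coordinates by at least $m\varepsilon$. Letting $m\to\infty$ gives $y^+\in Z$. The argument for $y^-$ uses $D$.

*Step 2. Every corner $c\in Z$ has an arrow to a corner in $Z$.*

Take $x^n\to c$ with $h(x^n)\to0$. Since $c\notin\Lambda$, Lemma 3(b) applies. The exit points that it describes have total probability at least $1/2$, so by the Markov property one of them, $y^n$, has $h(y^n)\le2h(x^n)$. Pass to a subsequence with $y^n\to y\in Z$.

Each $y^n$ lies outside $Q_c(M)$ but within distance $B$ of it. Hence every $y_i$ is finite or equal to $c_i$, and at least one is finite. Attracted types have $y_i=c_i$ by Lemma 3(b), so by Condition N all finite coordinates belong to repelled types. Not all coordinates are finite, since $y\in Z$.

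Pick a finite coordinate $i$. Let $d=y^+$ if $c_i=-\infty$, and $d=y^-$ otherwise. Then $c\to d$, and $d\in Z$ by Step 1.

If $Z$ were nonempty, Step 1 would give a corner in $Z$, and Step 2 would give an infinite path of arrows among finitely many corners. This contradicts acyclicity. $\square$

### A.3 Proof of Proposition 1

**Set-up.** Use the default signals of Section 4. A type's model of the private signal is a pair $\alpha>\beta$, the perceived probabilities of the $L$-favoring realization in states $L$ and $R$. Any log likelihood ratios $a>0$ and $-b<0$ for the two realizations arise from such a pair, which depends continuously on $(a,b)$.

Types $\theta_1$ and $\theta_3$ believe that everyone is autarkic, so they update by $a$ after action $L$ and by $-b$ after action $R$.

- Type $\theta_3$ has $(a,b)=(3,\,0.001)$. She always chooses $L$ when $x_3>1$.
- Type $\theta_1$ has $(a,b)=(0.11,\,0.165)$ for $x_1\le0$, and $(3,\,0.001)$ for $x_1\ge1$.
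- Type $\theta_2$ believes that half the agents are autarkic and half are $\theta_3$. She has $\alpha=\beta+0.1$, with $\beta=0.8$ for $x_2\le4$ and $\beta=0.05$ for $x_2\ge5$.

Interpolate linearly on the omitted intervals. The true share of $\theta_2$ is $0.58$. Types $\theta_1$, $\theta_3$ and the autarkic type each have share $10^{-5}$, and everyone else is a noise type who chooses $R$. Assumptions 1–3 and Condition T hold, and $\gamma$ is defined.

Type $\theta_2$ multiplies her likelihood ratio by the following factors.

| Behavior of $\theta_3$ | After $L$ | After $R$ |
|---|---|---|
| Always $R$ | $\alpha/\beta$ | $(2-\alpha)/(2-\beta)$ |
| Follows her signal | $\alpha/\beta$ | $(1-\alpha)/(1-\beta)$ |
| Always $L$ | $(1+\alpha)/(1+\beta)$ | $(1-\alpha)/(1-\beta)$ |

Thus $g_2(L)\le\log3$ and $g_2(R)<-0.05$ everywhere. If $x_2\le4$, then $g_2(L)\le\log\frac98<0.118$ and $g_2(R)\le-\log\frac{12}{11}<-0.087$. If also $x_3>1$, then $g_2(L)=\log\frac{19}{18}<0.055$.

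**Stable Corners.** At corners with $c_2=-\infty$, the frequency of $L$ is at most $3\cdot10^{-5}$, and all three drifts are negative.

At corners with $c_2=\infty$, the frequency lies in $[0.58,0.59]$, so $\gamma_3>0$. Type $\theta_2$ expects frequencies of at most $0.575$, so $\gamma_2>0$. Type $\theta_1$ is attracted at either extreme, since her drift at $x_1=-\infty$ is negative for frequencies below $0.6$. Hence Condition N holds and

$$\Lambda=\{c^-,\ c^+,\ (-\infty,\infty,\infty)\}.$$

At $c^-$, the updates are $(0.11,\ \log\frac98,\ 3)$ after $L$ and $(-0.165,\ -\log\frac{12}{11},\ -0.001)$ after $R$. Both lists are strictly increasing, so $(-\infty,\infty,\infty)$ is total informativeness ranked.

**An Invariant.** Let $V(x)=x_1-2x_2+\min(x_3,4)$. We claim that $V$ cannot fall when $V\ge0$. If $V\ge0$ and $x_2>4$, then $x_1>4$, so $\theta_1$ updates as $\theta_3$ does. The change in $V$ is therefore bounded below as follows.

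| Region | Action | Lower bound |
|---|---|---|
| $x_2\le4$ | $R$ | $-0.165+2(0.087)-0.001$ |
| $x_2\le4,\ x_3\le1$ | $L$ | $0.11-2(0.118)+3$ |
| $x_2\le4,\ x_3>1$ | $L$ | $0.11-2(0.055)$ |
| $x_2>4$ | $R$ | $-0.001+2(0.05)-0.001$ |
| $x_2>4$ | $L$ | $3-2\log3$ |

Every entry is nonnegative. Since $V(0)=0$, we have $x_1\ge2x_2-4$ forever. This rules out convergence to $(-\infty,\infty,\infty)$, and Lemma 2 rules out every other disagreement corner. $\square$
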